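# Sharp Minimax Regret for Batched Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits with $K$ fixed arms in $\mathbb R^d$, horizon $T$ and $B$ batches. Yu and Oh (2025) obtained regret $O\big(\sqrt{dT}(\sqrt{\log (KT)}\wedge\sqrt{d+\log T})\log\log T\big)$ with $O(\log\log T)$ batches. We sharpen this to the level of leading constants. For $T\ge d^4$, our algorithm BRED has regret at most $(1+o(1))\sqrt{2dT(\log K\wedge d)}$ with $\log_2\log_2T+\omega(1)$ batches. When $\log d\ll\log K\ll d$, this constant is optimal, and this many batches are necessary to attain it on a fixed grid. In the same regime, the long-horizon minimax regret for every fixed $B\ge2$ is
$$(1+o(1))\Big(\frac T\beta\Big)^{\beta}\Big(\frac{2d\log K}{1-\beta}\Big)^{1-\beta},\qquad \beta=\frac1{2-2^{1-B}}.$$
For large $K$, we find the exact two-batch constant and locate the fully adaptive constant within a factor $\sqrt2$.

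## 1 Introduction

In a stochastic linear bandit, the mean reward of an arm is the inner product of its feature vector with an unknown parameter. A batched learner sees the rewards only at a few checkpoints, as in a clinical trial run in stages. The exponent of $T$ in the regret is known for each number of batches, and $O(\log\log T)$ batches recover the fully adaptive rate up to logarithmic factors.

For fixed arms, Theorem 1 of Yu and Oh (2025) gives such a guarantee in both the small-$K$ and large-$K$ regimes. It leaves the cost of batching undetermined. Near $\log_2\log_2T$ batches, one more batch changes the regret by only a constant factor, so even a bound of the right order cannot measure its value. This leads to our question:

> *What is the minimax regret with $B$ batches, including its constant, and when does batching become free?*

**Our Contributions.**

- **A regret bound with an explicit leading constant.** *Batched REgularized Design* (BRED) uses $\lceil\log_2\log_2T\rceil+m$ batches and has regret $(1+O(m^{-1/2}))\sqrt{2dT(\log K\wedge d)}$, plus a rounding term (Theorem 1). It solves one concave program per batch and eliminates no arms.
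- **Exact regret for every fixed number of batches.** For $\log d\ll\log K\ll d$, a new layered lower bound matches BRED, constant included (Theorem 2(a)).
- **Exact batch complexity.** In that regime, batching costs a factor $1+o(1)$ if and only if $B-\log_2\log_2T\to\infty$ (Theorem 2(b)).
- **The large-$K$ regime.** For $K\ge2^{d/2}$, the two-batch minimax regret is $(3+o(1))(dT/4)^{2/3}$. For $\log K\gg d$, no fully adaptive policy improves on Theorem 1 by more than a factor $\sqrt2+o(1)$ (Theorem 3).

**Table 1.** Worst-case regret and batch complexity. The last row takes $T\ge d^4$.

| Paper | Regret | Batches |
|---|---|---|
| Esfandiari et al. (2021) | $O(\sqrt{dT\log (KT)})$ | $O(\log T)$ |
| Ren et al. (2024) | $O(\sqrt{dT\log (KT)}\log\log T)$ | $O(\log\log T)$ |
| Yu and Oh (2025) | $O(\sqrt{dT}(\sqrt{\log (KT)}\wedge\sqrt{d+\log T})\log\log T)$ | $O(\log\log T)$ |
| Wang (2026) | $288\,d\sqrt T$ | $O(\log T)$ |
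| Gopalan (2026) | $O(d\sqrt T)$ | $O(\log T)$ |
| **This work** | $(1+o(1))\sqrt{2dT(\log K\wedge d)}$ | $\log_2\log_2T+\omega(1)$ |

## 2 Related Work

Perchet et al. (2016) and Gao et al. (2019) identified the exponent $\beta$ and the $\log\log T$ batch complexity for multi-armed bandits. Batched linear algorithms based on elimination and optimal design include those of Esfandiari et al. (2021), Ruan et al. (2021), Ren et al. (2024), and Yu and Oh (2025). Wang (2026) and Gopalan (2026) recently removed the logarithms from the $d\sqrt T$ rate, using logarithmically many stages. None of these works determines a minimax constant.

Without batching, exponential weights attains $O(\sqrt{dT\log K})$ for bounded losses (Bubeck et al., 2012). Russo and Van Roy (2016) prove a Bayesian bound of this form for Thompson sampling. Log-determinant regularizers and the associated leverage bonuses appear in Foster et al. (2020), Zimmert and Lattimore (2022), and Liu et al. (2023). We use these devices differently: the regret of each batch is charged to the design of the *preceding* batch. The potential behind our Rule P comes from the variational formula for matrix fidelity (see Bhatia et al., 2019).

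Our lower bounds borrow the change of measure from channel resolvability (Han and Verdú, 1993), sparse superposition codes (Joseph and Barron, 2012), and Steiner-type frames (Fickus et al., 2012). Theorem 3(b) follows the Gaussian-prior approach of Rusmevichientong and Tsitsiklis (2010).

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural unless a base is shown. We write $a\wedge b=\min(a,b)$ and $\|x\|_M^2=x^\top Mx$. The pseudoinverse of $M$ is $M^\dagger$, and scalar functions act on symmetric matrices through their eigenvalues.

A *design* $\pi$ is a distribution on the arms. It has entropy $H(\pi)$, mean $\bar x(\pi)$, second moment $V(\pi)=\sum_x\pi_xxx^\top$, and covariance $S(\pi)=V(\pi)-\bar x(\pi)\bar x(\pi)^\top$. Throughout,
$$L=2d\log K,\qquad \kappa=K\wedge\tfrac{(d+1)(d+2)}2,\qquad \beta=\frac1{2-2^{1-B}},\qquad \Gamma_B=\Big(\frac T\beta\Big)^\beta\Big(\frac L{1-\beta}\Big)^{1-\beta}.$$

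### 3.2 Problem Setting: Batched Linear Bandits

The learner knows $T$ and a set $\mathcal A\subset\mathbb R^d$ of at most $K$ arms, where $K\ge2$. Pulling $x_t$ yields $r_t=\langle x_t,\theta^*\rangle+\eta_t$. With $x^*$ an optimal arm, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\langle x^*-x_t,\theta^*\rangle .$$

A policy with $B$ batches fixes a deterministic grid $0=t_0<\dots<t_B=T$ before play. The grid may depend on $\mathcal A$. The arms of batch $\ell$ depend only on the first $t_{\ell-1}$ rewards and on internal randomness.

## 4 Algorithm: BRED

We assume that $\mathcal A$ spans $\mathbb R^d$, since otherwise one can work in its span. BRED takes real *nominal sizes* $n_1,\dots,n_B>0$, with $B\ge2$ and $\sum_\ell n_\ell\ge T$. Define
$$w_\ell=n_{\ell+1}/\sqrt{n_\ell}\quad(\ell<B),\qquad w_B=0 .$$

> **Algorithm 1 (BRED).** For $\ell=1,\dots,B$, stopping after round $T$:
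>
> 1. Choose a design $\pi_\ell$ by one of the rules below. Denote its moments by $\bar x_\ell,V_\ell,S_\ell$.
> 2. By Carathéodory's theorem, take a design $\tilde\pi$ with the same moments and at most $\kappa$ atoms.
> 3. Pull each atom $x$ exactly $\lceil n_\ell\tilde\pi_x\rceil$ times, and let $\bar r_x$ be the average of these rewards. Pad the batch arbitrarily to length $\lfloor n_\ell\rfloor+\kappa$.
> 4. Compute, as the rule requires, $\hat\theta_\ell=V_\ell^{-1}\sum_x\tilde\pi_x\bar r_x\,x$ or $z_\ell=\sum_x\tilde\pi_x\bar r_x\,(x-\bar x_\ell)$.

In the following objectives, a term with coefficient zero is omitted. Under Rules E and Q, the log-determinant makes $V_\ell$ invertible for $\ell<B$.

**Rule E (entropy).** Let $\lambda=\sqrt{2\log K/d}\,/\|w\|_2$ and $\gamma_\ell=\lambda^2w_\ell^2/2$. The design $\pi_1$ maximizes
$$\tfrac{\lambda n_1}2\operatorname{tr}S(\pi)+H(\pi)+\gamma_1\log\det V(\pi).$$
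Set $U_1(x)=\frac{\lambda n_1}2\|x-\bar x_1\|^2$ and $U_{\ell+1}(x)=U_\ell(x)+\lambda n_{\ell+1}\langle x,\hat\theta_\ell\rangle$. For $\ell\ge2$, the design $\pi_\ell$ maximizes
$$\textstyle\sum_x\pi_xU_\ell(x)+H(\pi)+\gamma_\ell\log\det V(\pi).$$

**Rule Q (quadratic).** The design $\pi_1$ maximizes $\frac{n_1}2\operatorname{tr}S(\pi)+\frac{w_1}4\log\det V(\pi)$. The design $\pi_{\ell+1}$ maximizes
$$n_{\ell+1}\langle\bar x(\pi),\hat\theta_\ell\rangle-\tfrac{w_\ell}2\|\bar x(\pi)\|^2_{V_\ell^{-1}}+\tfrac{w_{\ell+1}}4\log\det V(\pi).$$

**Default schedule.** Given $T\ge4$ and an integer $1\le m\le T$, put $n=T/m$, $b=\lceil\log_2\log_2T\rceil$ and $B=b+m$. Take
$$n_\ell=4^{\ell-b}n^{1-2^{-\ell}}\quad(\ell\le b),\qquad n_\ell=n\quad(\ell>b).$$
If $\log K\le d$, use Rule E throughout. Otherwise use Rule Q for the first $b$ batches and Rule P for the last $m$.

**Rule P (pooled).** This rule keeps an invertible matrix $A$, an estimate $\hat x$ of $x^*$, and an estimate $\hat\vartheta$ of $\vartheta=\sqrt n\,\theta^*$. Initially $(A,\hat x,\hat\vartheta)=(V_b^{-1/2},0,\sqrt n\,\hat\theta_b)$. Define deterministic sequences by
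$$\tau_0=20,\qquad \tau_j=\tau_{j-1}+2-15/\tau_{j-1},\qquad \epsilon_j=1/\tau_j,$$
$$\mu_m=0,\qquad \mu_{j-1}=1+\mu_j(1-3\epsilon_j+15\epsilon_j^2).$$
In batch $b+j$, use the functions
$$g(s)=s^2\wedge\epsilon_j,\quad h(s)=s^2\wedge2\epsilon_j,\quad \phi=3\epsilon_j-g-h,\quad \omega=1+\phi-h,\quad \psi(s)=\int_0^s\phi .$$
The design maximizes
$$\langle\bar x(\pi),\hat\vartheta\rangle-\tfrac{\mu_{j-1}}2\|A(\bar x(\pi)-\hat x)\|^2+\mu_j\operatorname{tr}\psi\big(AS(\pi)A^\top\big).$$
This objective is concave, because $\psi$ is concave and nondecreasing on $[0,\infty)$ and $S(\pi)$ is matrix concave. Let $\bar x,S,z$ be the quantities of this batch. Put $\tilde S=ASA^\top$ and $y=\tilde S^\dagger A(\sqrt n\,z-S\hat\vartheta)$, and update simultaneously:
$$\hat x\leftarrow\bar x+A^{-1}g(\tilde S)y,\qquad \hat\vartheta\leftarrow\hat\vartheta+A^\top h(\tilde S)y,\qquad A\leftarrow\omega(\tilde S)^{1/2}A .$$

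## 5 Regret Analysis

### 5.1 Assumptions

The assumptions are those of Yu and Oh (2025).

**Assumption 1.** The arms and $\theta^*$ have Euclidean norm at most one.

**Assumption 2.** The noise variables are independent, centered and 1-subgaussian.

Under these assumptions, define
$$\mathcal R_B^*=\sup_{|\mathcal A|\le K}\ \inf_{\text{policies with at most }B\text{ batches}}\ \sup_{\theta^*,\ \text{noise}}\mathcal R(T).$$
In particular, $\mathcal R_T^*$ is the fully adaptive minimax regret. All our lower bounds use standard Gaussian noise.

### 5.2 Worst-Case Regret of BRED

**Theorem 1 (Regret of BRED).**

(a) For any nominal sizes, Rules E and Q satisfy, respectively,
$$\mathcal R(T)\le n_1+\sqrt{2d\log K}\,\|w\|_2+2\kappa B,\qquad \mathcal R(T)\le n_1+\tfrac d2\|w\|_1+2\kappa B .$$

(b) There is an absolute constant $C$ such that the default schedule, with $B=\lceil\log_2\log_2T\rceil+m$, satisfies
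$$\mathcal R(T)\le\Big(1+\frac C{\sqrt m}\Big)\sqrt{2dT(\log K\wedge d)}+2\kappa B .$$

**Theorem 2 (Small-$K$ regime).** Let $d\to\infty$ with $\log K/\log d\to\infty$ and $\log K/d\to0$.

(a) For every fixed $B\ge2$,
$$1-o(1)\le\liminf_{T\to\infty}\frac{\mathcal R_B^*}{\Gamma_B}\le\limsup_{T\to\infty}\frac{\mathcal R_B^*}{\Gamma_B}\le1 .$$
Moreover, $\mathcal R_B^*\le\Gamma_B+2\kappa B$ for all $d,K,T$.

(b) If $T\ge d^4$, then $\mathcal R_B^*\sim\sqrt{2dT\log K}$ if and only if $B-\log_2\log_2T\to\infty$. The same condition is therefore equivalent to $\mathcal R_B^*\sim\mathcal R_T^*$.

**Theorem 3 (Large-$K$ regime).** Let $d\to\infty$ and $T\ge d^4$.

(a) If $K\ge2^{d/2}$, then $\mathcal R_2^*\sim3(dT/4)^{2/3}$.

(b) If $\log K/d\to\infty$, then $\mathcal R_T^*\ge(1-o(1))\,d\sqrt T$.

**Discussion.** Yu and Oh assume $T=\Omega\big(K^2/(d(d\wedge\log K))\big)$. This gives $\kappa=O(\sqrt{dT(d\wedge\log K)})$, so Theorem 1(b) with $m=1$ implies their bound wherever it applies.

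If $T\ge d^4$ and $m\le\log T$, then $\kappa B=O(T^{-1/8}\log T)\sqrt{dT}$ for every $K$. The rounding term is thus negligible at polynomial horizons, even with exponentially many arms.

Theorems 2(a) and 3(a) show that neither coefficient $\sqrt{2d\log K}$ nor $d/2$ in Theorem 1(a) can be reduced by a constant factor. For example, $\Gamma_2\approx1.89\,L^{1/3}T^{2/3}$ and $\Gamma_3\approx1.98\,L^{3/7}T^{4/7}$.

### 5.3 Proof Sketch

The proofs rest on five lemmas, all proved in the appendix. Write $\rho_\ell=\langle x^*-\bar x_\ell,\theta^*\rangle\ge0$. Since gaps are nonnegative, we may analyze the run in which all $B$ batches are completed.

**Lemma 1 (One batch).** The regret of batch $\ell$ is at most $n_\ell\rho_\ell+2\kappa$. Conditionally on the earlier batches:

- $z_\ell$ has mean $S_\ell\theta^*$ and covariance at most $S_\ell/n_\ell$.
- If $V_\ell$ is invertible, each $\langle x,\hat\theta_\ell-\theta^*\rangle$ is centered and subgaussian with variance proxy $\|x\|^2_{V_\ell^{-1}}/n_\ell$. In particular, $\mathbb E\|\hat\theta_\ell-\theta^*\|^2_{V_\ell}\le d/n_\ell$.

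Each design rule makes a potential telescope. No confidence event is needed, and this is why no logarithm of $T$ appears.

**Lemma 2 (Entropy potential).** Under Rule E, $\mathbb E\sum_\ell n_\ell\rho_\ell\le n_1+\sqrt L\,\|w\|_2$.

**Lemma 3 (Leverage potential).** Let $D_\ell=\frac{w_\ell}4\big(\|x^*\|^2_{V_\ell^{-1}}-d\big)$, with $D_B=0$. If the first $k$ batches use Rule Q, then
$$\mathbb E\Big[\sum_{\ell\le k}n_\ell\rho_\ell+D_k\Big]\le n_1+\frac d2\sum_{\ell<k}w_\ell .$$

**Lemma 4 (Pooled potential).** Let $\Phi_j$ be the value of $\frac12\|A(x^*-\hat x)\|^2+\frac12\|A^{-\top}(\vartheta-\hat\vartheta)\|^2$ after $j$ steps of Rule P. Then
$$\sqrt n\ \mathbb E\sum_{j=1}^m\rho_{b+j}\le20\,\mathbb E\Phi_0+d\big(\sqrt{2m}+O(1)\big).$$

The last lemma says that, below capacity, an unknown codeword behaves like a Gaussian vector.

**Lemma 5 (Hard codes).** Let $d\to\infty$ with $\log K/\log d\to\infty$ and $K\le2^{d/2}$, and put $q=1-K^{-2/d}$. There are sets $\mathcal C\subset\{c:|\|c\|^2-d|\le d^{2/3}\}$ with $|\mathcal C|\le K$ and the following property.

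Fix $\varepsilon\in(0,1)$ and let $u$ be uniform on $\mathcal C$. A learner observes $\langle a_t,u\rangle+N(0,1)$ for finitely many adaptively chosen vectors $a_t$ satisfying
$$\textstyle\sum_t\|a_t\|^2\le(1-\varepsilon)\,dq/(1-q),$$
and outputs $\hat c\in\operatorname{conv}\mathcal C$. Suppose that either (i) $q\to0$, or (ii) all $a_t$ are chosen before any observation. Then, uniformly over learners,
$$\mathbb E\langle u-\hat c,u\rangle\ge(1-q-o(1))\,d .$$

## 6 Why Do the Batches Combine in the $\ell_2$ Norm?

This section gives the intuition for Theorem 2(a). A code with entropy $\alpha\log K$ can hide a gap of about $\sqrt{\alpha L/t_\ell}$ until time $t_\ell$. The learner then pays that gap throughout batch $\ell+1$. One code makes only one batch expensive in this way. We therefore stack $B-1$ codes, with entropy shares $\alpha_\ell$ summing to one, and aim for
$$\sum_\ell t_{\ell+1}\sqrt{\alpha_\ell L/t_\ell}.$$
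The maximum over $\alpha$ is the $\ell_2$ expression of Theorem 1(a).

The difficulty is that each code must force exploration of almost all $d$ dimensions, while exploring one code must reveal almost nothing about the next. We give each layer a hidden *selector*, which picks a small subspace. Until the selector is known, the learner must spread its samples over the whole space. Afterwards it can afford to explore that layer only in the selected subspace, and the next layer is placed orthogonally to that subspace.

## 7 Conclusion

For $\log d\ll\log K\ll d$, we have determined the minimax constant for every fixed number of batches and the point at which batching becomes free. For $\log K\gg d$, the fully adaptive constant is only shown to lie in $[1,\sqrt2]$, and the exact batched constant is obtained only for $B=2$. We do not determine constants for polynomial $K$ or for randomized or data-dependent grids. The results are theoretical, and we make no empirical claims.

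# Appendix

Symbols introduced in an appendix section are local to that section.

## A Proof of Lemma 1

The rounded counts sum to less than $n_\ell+\kappa$, so they fit in the batch. The padded allocation exceeds $n_\ell\tilde\pi$ by total mass at most $\kappa$, and every gap is at most 2. This proves the regret bound.

The errors $\bar r_x-\langle x,\theta^*\rangle$ are conditionally independent and centered, with variance proxies at most $1/(n_\ell\tilde\pi_x)$. For any function $f$, the sum
$$\textstyle\sum_x\tilde\pi_xf(x)(\bar r_x-\langle x,\theta^*\rangle)$$
therefore has variance proxy, and hence variance, at most $\sum_x\tilde\pi_xf(x)^2/n_\ell$. For a fixed vector $a$, take $f(x)=\langle a,x-\bar x_\ell\rangle$ for the first claim and $f(x)=a^\top V_\ell^{-1}x$ for the second. ∎

## B Proof of Lemma 2

The entropy term forces each maximizer to have full support. Up to a constant independent of $x$, the derivative of $\operatorname{tr}S(\pi)$ in $\pi_x$ is $\|x-\bar x(\pi)\|^2$. So for every $\ell$, including $\ell=1$, stationarity gives
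$$\pi_{\ell,x}\propto\exp\big(U_\ell(x)+\gamma_\ell\|x\|^2_{V_\ell^{-1}}\big).$$
Put $G_\ell=\sum_x\pi_{\ell,x}U_\ell(x)+H(\pi_\ell)$. For $\ell<B$ we have $\sum_x\pi_{\ell,x}\|x\|^2_{V_\ell^{-1}}=d$, and hence
$$\log\sum_x\exp\big(U_\ell(x)+\gamma_\ell\|x\|^2_{V_\ell^{-1}}\big)=G_\ell+\gamma_\ell d. \tag{1}$$
This bounds $\gamma_\ell\|x\|^2_{V_\ell^{-1}}$ by $G_\ell+\gamma_\ell d-U_\ell(x)$, so all quantities below are integrable by induction.

By the Gibbs variational inequality,
$$G_{\ell+1}-\lambda n_{\ell+1}\langle\bar x_{\ell+1},\theta^*\rangle\le\log\sum_x\exp\big(U_\ell(x)+\lambda n_{\ell+1}\langle x,\hat\theta_\ell-\theta^*\rangle\big).$$
By Jensen's inequality, Lemma 1 and (1), the right side has conditional expectation at most $G_\ell+\gamma_\ell d$.

At the two ends, $G_1\le\lambda n_1/2+\log K$, and $G_B\ge U_B(x^*)$ because $\gamma_B=0$. Since each $\hat\theta_\ell$ is unbiased, summing over $\ell$ gives
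$$\frac{\lambda n_1}2\|x^*-\bar x_1\|^2+\lambda\,\mathbb E\sum_{\ell\ge2}n_\ell\rho_\ell\le\frac{\lambda n_1}2+\log K+\frac{\lambda^2d}2\|w\|_2^2 .$$
Assumption 1 gives
$$\rho_1\le\tfrac12+\tfrac12\|x^*-\bar x_1\|^2. \tag{2}$$
Thus $\mathbb E\sum_\ell n_\ell\rho_\ell\le n_1+(\log K)/\lambda+\lambda d\|w\|_2^2/2=n_1+\sqrt L\,\|w\|_2$. ∎

## C Proof of Lemma 3

Move a design $\pi$ toward the point mass at $x^*$. The directional derivatives of $\bar x$, $S$ and $\log\det V$ are
$$x^*-\bar x,\qquad (x^*-\bar x)(x^*-\bar x)^\top-S,\qquad \|x^*\|^2_{V^{-1}}-d. \tag{3}$$
At a maximizer, the derivative of the objective in this direction is nonpositive.

For the first batch this gives $\frac{n_1}2(\|x^*-\bar x_1\|^2-\operatorname{tr}S_1)+D_1\le0$. By (2) and $\operatorname{tr}S_1\le1$, we obtain $n_1\rho_1+D_1\le n_1$.

For batch $\ell+1$, write $\bar x=\bar x_{\ell+1}$. The same condition reads
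$$n_{\ell+1}\langle x^*-\bar x,\hat\theta_\ell\rangle+D_{\ell+1}\le w_\ell(x^*-\bar x)^\top V_\ell^{-1}\bar x .$$
Let $\xi=\sqrt{n_\ell}\,V_\ell(\hat\theta_\ell-\theta^*)$. Maximizing a quadratic over $\bar x\in\mathbb R^d$, we get
$$n_{\ell+1}\rho_{\ell+1}+D_{\ell+1}\le w_\ell(x^*-\bar x)^\top V_\ell^{-1}(\bar x-\xi)\le\frac{w_\ell}4\|x^*-\xi\|^2_{V_\ell^{-1}} .$$
By Lemma 1, $\xi$ is conditionally centered with $\mathbb E\|\xi\|^2_{V_\ell^{-1}}\le d$. The right side therefore has conditional expectation at most $D_\ell+dw_\ell/2$. Sum over $\ell<k$. ∎

## D Proof of Lemma 4

**Step 1: the weights.** The recursion gives $20+j\le\tau_j\le20+2j$. Put $\chi_j=\sqrt{(\tau_j-10)/(\tau_m-10)}$. We claim that
$$0\le\mu_j\le\tau_j(1-\chi_j). \tag{4}$$
Nonnegativity is clear, and (4) holds for $j=m$. Suppose it holds for $j$, and write $\tau=\tau_{j-1}$. Since $\tau_j-3+15/\tau_j\le\tau-1$,
$$\mu_{j-1}\le1+(1-\chi_j)(\tau-1)=\tau-\chi_j(\tau-1).$$
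Since $\tau_j-10\le\tau-8$,
$$\frac{\chi_{j-1}^2}{\chi_j^2}=1-\frac{2(\tau-7.5)}{\tau(\tau_j-10)}\le1-\frac2\tau\le\Big(1-\frac1\tau\Big)^2 .$$
These two inequalities give (4) for $j-1$. In particular, $\mu_j\epsilon_j\le1$ and $\mu_0\le20$.

We also have
$$\tau_j^{-1/2}\le\sqrt{\tau_j}-\sqrt{\tau_{j-1}}+7.5\,\tau_{j-1}^{-3/2},\qquad \chi_j\tau_j^{-1/2}\ge\tau_m^{-1/2}-10\,\tau_j^{-3/2}.$$
As $\sum_j\tau_j^{-3/2}=O(1)$ and $\tau_m\le2m+20$, inequality (4) yields
$$\sum_{j=1}^m2\mu_j\epsilon_j^{3/2}(1+3\epsilon_j)\le2\sqrt{\tau_m}-\frac{2m}{\sqrt{\tau_m}}+O(1)\le\sqrt{2m}+O(1). \tag{5}$$

**Step 2: one coordinate.** Fix step $j$, condition on the past, and write $\epsilon=\epsilon_j\le1/20$. Using the state before the update, let
$$v=A(x^*-\bar x),\qquad e=A^{-\top}(\vartheta-\hat\vartheta).$$
The update gives
$$2\Phi_j=\|\omega(\tilde S)^{1/2}(v-g(\tilde S)y)\|^2+\|\omega(\tilde S)^{-1/2}(e-h(\tilde S)y)\|^2 .$$

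Work in an orthonormal eigenbasis of $\tilde S$. Consider coordinate $i$, with eigenvalue $s$, and evaluate $g,h,\phi,\omega$ at $s$. If $s>0$, Lemma 1 shows that $y_i$ has mean $e_i$ and variance at most $1/s$. If $s=0$, then $g=h=0$, and we read $(g^2+h^2)/s$ as zero.

Since $\omega\in[1-2\epsilon,1+3\epsilon]$, both $\omega$ and $1/\omega$ are at most $1+3\epsilon$. So the contribution $F_i$ of coordinate $i$ to the conditional mean of $\Phi_j$ satisfies
$$2F_i\le\omega(v_i-ge_i)^2+\frac{(1-h)^2}\omega e_i^2+(1+3\epsilon)\frac{g^2+h^2}s .$$
Using $0\le g\le\epsilon$ and $0\le\phi\le3\epsilon$, we have
$$\omega(v_i-ge_i)^2\le(1+\phi-h)v_i^2-2gv_ie_i+5\epsilon^2(v_i^2+e_i^2),$$
$$\frac{(1-h)^2}\omega=1-\phi-h+\frac{\phi^2}\omega\le1-\phi-h+10\epsilon^2 .$$
Because $1-\phi-h=1-3\epsilon+g$, it follows that
$$F_i\le(1-3\epsilon+15\epsilon^2)\frac{v_i^2+e_i^2}2+\frac g2(v_i-e_i)^2+\phi v_i^2+(1+3\epsilon)\frac{g^2+h^2}{2s}. \tag{6}$$

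Write $s=\sigma\sqrt\epsilon$. Then
$$\epsilon^{-3/2}\Big(s\phi+\frac{g^2+h^2}{2s}\Big)=\begin{cases}3\sigma-\sigma^3,&0\le\sigma\le1,\\ 2\sigma-\sigma^3/2+1/(2\sigma),&1\le\sigma\le\sqrt2,\\ 5/(2\sigma),&\sigma\ge\sqrt2.\end{cases}$$
This continuous function increases to the value 2 at $\sigma=1$ and decreases afterwards.

Since $\mu_jg\le1$, we have $v_ie_i+\frac{\mu_jg}2(v_i-e_i)^2\le\frac12(v_i^2+e_i^2)$. Multiply (6) by $\mu_j$, sum over $i$, and use the definition of $\mu_{j-1}$:
$$\langle v,e\rangle+\mu_j\mathbb E\Phi_j\le\frac{\mu_{j-1}}2(\|v\|^2+\|e\|^2)+\mu_jW+2d\mu_j\epsilon^{3/2}(1+3\epsilon), \tag{7}$$
where $W=v^\top\phi(\tilde S)v-\operatorname{tr}(\tilde S\phi(\tilde S))$.

**Step 3: the design.** The gradient of $M\mapsto\operatorname{tr}\psi(M)$ is $\phi(M)$. By (3), optimality of the design gives
$$\langle x^*-\bar x,\hat\vartheta\rangle+\mu_jW\le\mu_{j-1}\langle v,A(\bar x-\hat x)\rangle\le\frac{\mu_{j-1}}2\big(\|A(x^*-\hat x)\|^2-\|v\|^2\big).$$
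Add this to (7), and use $\sqrt n\,\rho_{b+j}=\langle x^*-\bar x,\hat\vartheta\rangle+\langle v,e\rangle$. Conditionally on the past,
$$\sqrt n\,\rho_{b+j}+\mu_j\mathbb E\Phi_j\le\mu_{j-1}\Phi_{j-1}+2d\mu_j\epsilon_j^{3/2}(1+3\epsilon_j).$$
Take expectations, sum over $j$, and apply (5). ∎

## E Proof of Lemma 5

We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011). Let $\nu$ be a probability measure, let $\mathcal Q$ be a class of VC dimension $v$, and let $p,\zeta\in(0,1/2)$. If $K\ge C_0v\log(1/p)/(\zeta^2p)$ for an absolute constant $C_0$, then with positive probability the empirical measure $\nu_K$ of $K$ independent samples satisfies
$$|\nu_K(Q)-\nu(Q)|\le\zeta\max(\nu(Q),p)\quad\text{for all }Q\in\mathcal Q .$$

**Step 1: the code.** Take $\nu=N(0,I_d)$. Let $\mathcal Q$ consist of the sets defined by at most four polynomial inequalities of degree at most two, so that $v=O(d^2)$. Take $\zeta=1/d$ and $p=d^6/K$, and fix a sample of distinct points with the above property.

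Integrating over level sets shows that
$$|\nu_K(f)-\nu(f)|\le\nu(f)/d+d^5\Lambda/K \tag{8}$$
for every $f:\mathbb R^d\to[0,\Lambda]$ whose sets $\{f>t\}$, $t>0$, belong to $\mathcal Q$. Let $\mathcal C$ consist of the sample points in the shell $|\|c\|^2-d|\le d^{2/3}$. By (8), this is a $1-o(1)$ fraction of them.

**Step 2: the Gaussian prior.** We may assume that the learner is deterministic. Run it with $u\sim\nu$, and let $\mathbb P$ and $\mathbb E$ refer to this experiment. The posterior is $N(\bar u,\Sigma)$ with $\Sigma^{-1}=I+\sum_ta_ta_t^\top$. Jensen's inequality, applied to the eigenvalues, gives
$$\operatorname{tr}\Sigma\ge(1-q)d,\qquad \tfrac12\log\det\Sigma^{-1}\le\tfrac d2\log\tfrac{1-\varepsilon q}{1-q}\le\log K-\tfrac{\varepsilon qd}2 .$$
Note that $qd\ge\log K\gg\log d$.

Let $\varrho$ be the posterior density with respect to $\nu$, and let $\xi=\Sigma^{-1/2}(u-\bar u)$. Then
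$$\log\varrho(u)=\tfrac12\log\det\Sigma^{-1}+\tfrac12(\|u\|^2-\|\xi\|^2).$$
Both squared norms are $\chi_d^2$ variables. Conditioning on the data shows that their covariance is $2\,\mathbb E\operatorname{tr}\Sigma$. Their difference therefore has mean zero and variance at most $4qd$. By Chebyshev's inequality,
$$\mathbb P(\varrho(u)\le\Lambda)\to1,\qquad\text{where }\Lambda=Ke^{-\varepsilon qd/4}. \tag{9}$$
Expanding $\|u\|^2$ around $\bar u$ also gives $\|\bar u\|^2=d-\operatorname{tr}\Sigma+O_{\mathbb P}(\sqrt d)$. So the event $F=\{\|\bar u\|^2\le qd+d^{2/3}\}$ has probability $1-o(1)$.

**Step 3: no codeword is well aligned with $\bar u$.** Fix $\delta>0$. We show that
$$\mathbb P\big(\max_{c\in\mathcal C}\langle c,\bar u\rangle>(q+\delta)d\big)\to0. \tag{10}$$
In case (i), this follows from the Cauchy–Schwarz inequality on $F$.

In case (ii), $\Sigma$ is deterministic and $\bar u\sim N(0,I-\Sigma)$. For $c\in\mathcal C$, let $F_c=F\cap\{\langle c,\bar u\rangle>(q+\delta)d\}$. A Gaussian tail bound gives $\mathbb P(F_c)\le e^{-\delta^2d/4}$.

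For a second bound, let $\varphi_{\bar u}$ be the density of $N(\bar u,(1-q)I)$ with respect to $\nu$. On $F_c$, for large $d$,
$$\log\varphi_{\bar u}(c)=\log K-\frac{\|c-\bar u\|^2}{2(1-q)}+\frac{\|c\|^2}2\ge\log K+\frac{\delta d}2 .$$
Hence $\mathbb P(F_c)\le f(c)e^{-\delta d/2}/K$, where $f(c)=\mathbb E\varphi_{\bar u}(c)$. The function $f$ is the density of a Gaussian law with respect to $\nu$, so $\log f$ is quadratic and $\nu(f)=1$.

Apply (8) to the minimum of the two bounds:
$$\sum_{c\in\mathcal C}\mathbb P(F_c)\le2e^{-\delta d/2}+d^5e^{-\delta^2d/4}\to0 .$$
This proves (10).

**Step 4: transfer to the code.** Let $G$ be the data-dependent set of points $c$ in the shell with $\langle\hat c,c\rangle\le(q+2\delta)d$. Since $\langle\hat c,u-\bar u\rangle=O_{\mathbb P}(\sqrt d)$, (10) gives $\mathbb P(u\in G)\to1$.

By Bayes' rule, the law $\mathbb P_c$ of the data under parameter $c$ has density $\varrho(c)$ with respect to their law under $\mathbb P$. The positive level sets of $(\varrho\wedge\Lambda)1_G$ belong to $\mathcal Q$. So (8) and (9) give
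$$\frac1K\sum_{c\in\mathcal C}\mathbb P_c(c\in G)=\mathbb E\,\nu_K(\varrho1_G)\ge\Big(1-\frac1d\Big)\mathbb P\big(u\in G,\ \varrho(u)\le\Lambda\big)-\frac{d^5\Lambda}K=1-o(1).$$
Thus, for $u$ uniform on $\mathcal C$, we have $\langle u-\hat c,u\rangle\ge(1-q-2\delta)d-d^{2/3}$ with probability $1-o(1)$. This quantity is always at least $-2d^{2/3}$. All estimates are uniform over learners, and $\delta$ was arbitrary. ∎

## F Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2, and from Lemma 3 with $k=B$.

For (b), the default schedule has $n_1\le\sqrt n$ and $w_\ell=2^{\ell+2-b}\sqrt n$ for $\ell<b$. Since $n^{2^{-b}}\le2$, we have $n/2\le n_b\le n$, and so $\sqrt n\le w_b\le\sqrt{2n}$. Consequently,
$$\sum_{\ell<b}w_\ell\le4\sqrt n,\qquad \|w\|_2^2\le(m+7)n .$$
If $\log K\le d$, part (a) gives $\mathcal R(T)\le\sqrt{T/m}+\sqrt{(1+7/m)LT}+2\kappa B$, as required.

If $\log K>d$, Lemma 3 gives $\mathbb E[\sum_{\ell\le b}n_\ell\rho_\ell+D_b]\le3d\sqrt n$. We have $D_b\ge-d\sqrt n$ and $\rho_\ell\ge0$, so
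$$\mathbb E\sum_{\ell\le b}n_\ell\rho_\ell\le4d\sqrt n,\qquad \mathbb E\|x^*\|^2_{V_b^{-1}}\le13d .$$
With Lemma 1, this gives
$$\mathbb E\Phi_0=\tfrac12\mathbb E\|x^*\|^2_{V_b^{-1}}+\tfrac n2\mathbb E\|\hat\theta_b-\theta^*\|^2_{V_b}\le8d .$$
Lemmas 1 and 4 now yield $\mathcal R(T)\le d\sqrt n\,(\sqrt{2m}+O(1))+2\kappa B$. Substitute $n=T/m$. ∎

## G Proof of Theorem 2

### G.1 The optimal grid

Let $\alpha_\ell=2^\ell/(2^B-2)$ for $1\le\ell<B$. These weights sum to one.

**Lemma 6.** If $n_1,\dots,n_B>0$ and $n_B=T$, then
$$n_1+\sum_{\ell<B}\sqrt{\alpha_\ell L}\,w_\ell\ge\Gamma_B .$$
For one such choice, $n_1+\sqrt L\,\|w\|_2=\Gamma_B$.

*Proof.* Telescoping gives
$$n_1\prod_{\ell<B}w_\ell^{2^\ell}=T^{2^{B-1}}. \tag{11}$$
Put $N=2^B-1$. The AM–GM inequality with weights $1/N$ and $2^\ell/N$ bounds the sum from below by
$$N\Big[T^{2^{B-1}}\prod_{\ell<B}\Big(\frac{L\,2^{-\ell}}{N-1}\Big)^{2^{\ell-1}}\Big]^{1/N}=\Gamma_B .$$
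The equality uses $\sum_{\ell<B}\ell2^{\ell-1}=(B-2)2^{B-1}+1$, $N=2^{B-1}/\beta$ and $N-1=2^B(1-\beta)/\beta$.

AM–GM is tight when $\sqrt{\alpha_\ell L}\,w_\ell=2^\ell n_1$ for all $\ell<B$, and $n_1$ can then be chosen so that $n_B=T$. For this choice $w_\ell\propto\sqrt{\alpha_\ell}$, so $\sum_\ell\sqrt{\alpha_\ell}\,w_\ell=\|w\|_2$. ∎

With Theorem 1(a), this proves the upper bounds in part (a).

### G.2 The lower bound in part (a)

Fix $B$ and $\varepsilon\in(0,1/2)$. We let $T\to\infty$ first, then $d\to\infty$, and finally $\varepsilon\to0$. The symbols $O_T$, $o_T$ and $\asymp$ refer to the first limit, and their constants may depend on $d$ and $K$.

**Step 1: one layer.** Let $h$ be the largest power of two not exceeding $\log(d/\log K)$, so that $h\to\infty$. Put $d'=d-1-Bh^2-\lceil Bd/h\rceil$, so that $d'\sim d$.

For layer $\ell<B$, let $p$ be the least prime with $d\log(p^2)/p^2\le\alpha_\ell\log K$. Then $d/\log K\le p^2=O(d)$. The ratio of consecutive primes tends to one, so $d\log(p^2)/p^2\sim\alpha_\ell\log K$. Define the following integers, which also depend on $\ell$:
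$$k=\lfloor d'/p^2\rfloor,\qquad r=h\lfloor p/h\rfloor,\qquad M=\lfloor p^2/h\rfloor .$$
Since $\log K\gg\log d$ and $h\le\log p^2$, we have, for large $d$,
$$k,M\to\infty,\qquad kr^2\sim d,\qquad k\log M\sim\alpha_\ell\log K,\qquad h^2M^k\le K^{\alpha_\ell}/2. \tag{12}$$

Index the coordinates of $\mathbb R^{p^2}$ by $\mathbb F_p^2$. For each of the $p^2$ truncated lines $\{(i,ci+c'):0\le i<r\}$ and each row of a Hadamard matrix of order $h$, form a unit vector by repeating that row along the line and dividing by $\sqrt r$. Distinct vectors on the same line are orthogonal, and distinct lines share at most one point. So any two of these $hp^2$ vectors have inner product at most $1/r$ in absolute value.

Keep $h^2M$ of the vectors and split them into $h^2$ groups of size $M$. A *word* of group $g$ is a concatenation $v=(v_1,\dots,v_k)\in\mathbb R^{kp^2}$ of vectors from that group. The words of one group span at most $kM\le d/h$ dimensions.

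**Step 2: the arms.** A *label* consists of a sign $\sigma$ and, for each layer $\ell$, a selector $g_\ell\in\{1,\dots,h^2\}$ and a word $v^\ell$ of group $g_\ell$.

For each prefix $g_{<\ell}$, recursively choose a linear isometry $J_{g_{<\ell}}$ from the space $\mathbb R^{kp^2}$ of layer $\ell$ into $\mathbb R^{d'+\lceil Bd/h\rceil}$. We require its range to be orthogonal, for each $j<\ell$, to the images under $J_{g_{<j}}$ of all words of group $g_j$. This is possible because those images span at most $Bd/h$ dimensions.

Let $a=d^{-2}$, and let $e_g$ denote the standard basis vectors of $\mathbb R^{h^2}$. The arm with a given label is
$$x=\Big(\sigma\sqrt{1-\varepsilon},\ \ (a\,e_{g_\ell})_{\ell<B},\ \ \sum_{\ell<B}a^\ell J_{g_{<\ell}}v^\ell\Big).$$
For large $d$, these arms lie in the unit ball of a space of dimension at most $d$. By (12) there are at most $K$ of them. The arm set does not depend on $T$ or on the grid.

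**Step 3: the grid.** It suffices to consider sequences of policies with exactly $B$ batches and worst-case regret $O_T(T^\beta)$. In the ratios and scales below, read $t_0$ as 1.

Consider the two parameters with first coordinate $\pm t_{\ell-1}^{-1/2}$ and all other coordinates zero. Before batch $\ell$, their observation laws have KL divergence at most 2. By the Bretagnolle–Huber inequality, each of the first $t_\ell$ arms has the wrong sign with average probability at least $e^{-2}/4$. Hence $t_\ell/\sqrt{t_{\ell-1}}=O_T(T^\beta)$ for every $\ell$.

Apply (11) with $n_\ell=t_\ell$. Its exponents sum to $2^B-1=2^{B-1}/\beta$, so each of these upper bounds is attained up to a constant:
$$t_\ell/\sqrt{t_{\ell-1}}\asymp T^\beta,\qquad t_\ell\asymp T^{\beta(2-2^{1-\ell})}. \tag{13}$$
In particular, $t_\ell/t_{\ell-1}\to\infty$.

**Step 4: the prior.** Set
$$\nu_\ell=(t_{\ell-1}t_\ell)^{-1/4},\qquad \Delta_\ell=r\sqrt{2(1-\varepsilon)\log M/t_\ell}.$$
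By (13), $1\gg\nu_1\gg\Delta_1\gg\nu_2\gg\Delta_2\gg\cdots$ as $T\to\infty$. Draw a label uniformly, mark its entries with stars, and let
$$\theta^*=\Big(\sigma^*\sqrt{1-\varepsilon},\ \ (\nu_\ell e_{g_\ell^*}/a)_{\ell<B},\ \ \sum_{\ell<B}\Delta_\ell a^{-\ell}J_{g^*_{<\ell}}v^{*\ell}\Big).$$
For large $T$, $\|\theta^*\|\le1$.

Compare the starred arm with an arbitrary arm $x$. Let $j$ be the first layer in which $x$ has the wrong selector, with $j=B$ if there is none. The difference in mean reward has three parts.

- The sign contributes $2(1-\varepsilon)1\{\sigma\ne\sigma^*\}$.
- By the orthogonality in Step 2, each layer $\ell<j$ of $\theta^*$ contributes exactly $\Delta_\ell\sum_i(1-\langle v_i^\ell,v_i^{*\ell}\rangle)\ge0$.
- If $j<B$, the remaining layers together contribute at least $\nu_j-O_T(\Delta_j)\ge\nu_j/2$.

So for large $T$ the starred arm is optimal. Moreover, for every $\ell<B$,
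$$\operatorname{gap}(x)\ge\tfrac{\nu_\ell}2\,1\{g_{\le\ell}\ne g^*_{\le\ell}\},\qquad \operatorname{gap}(x)\ge\Delta_\ell\big(1-\tfrac1r\big)\,\#\{i:v_i^\ell\ne v_i^{*\ell}\}. \tag{14}$$
The sign alone makes the expected regret of the first batch at least $(1-\varepsilon)t_1$.

**Step 5: layer $\ell$ receives too little signal by time $t_\ell$.** Fix $\ell<B$ and a block $i$, and write $v^*=v_i^{*\ell}$. Modify the experiment by deleting layers $\ell,\ell+1,\dots$ from $\theta^*$, both selectors and words, during the batches before batch $\ell$. The KL divergence between the original and modified experiments is $O_T(t_{\ell-1}\nu_\ell^2)=o_T(1)$. We may therefore compute probabilities in the modified experiment.

In that experiment, $v^*$ is uniform on the $h^2M$ vectors and independent of the first $t_\ell$ arms. Given the rest of the label, it enters the mean reward of a pull $x_t$ in batch $\ell$ only through $\Delta_\ell\langle y_t,v^*\rangle$. Here $y_t$ is block $i$ of $a^{-\ell}J^\top_{g^*_{<\ell}}$ applied to the last component of $x_t$. Define the signal energy
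$$\mathcal E=\Delta_\ell^2\sum_{t\in\text{batch }\ell}\langle y_t,v^*\rangle^2 .$$

First consider pulls with $g_{<\ell}\ne g^*_{<\ell}$, which can occur only if $\ell\ge2$. By (13) and (14), their expected number in the original experiment is $O_T(T^\beta/\nu_{\ell-1})=o_T(t_\ell)$. Since $\|y_t\|=O_T(1)$, their contribution to $\mathcal E$ tends to zero in probability in both experiments.

For every other pull, the earlier layers contribute nothing to $y_t$, by orthogonality. The later layers contribute a vector of norm at most $2a\sqrt d\le2/(dr)$. So $y_t$ is within $2/(dr)$ of the pulled block $v_i^\ell$. It follows that $|\langle y_t,v^*\rangle|\le(1+2/d)/r$ if that block differs from $v^*$, and $|\langle y_t,v^*\rangle|\le2$ otherwise.

Let $N$ count the pulls in batch $\ell$ whose block equals $v^*$. Then, in probability,
$$\mathcal E\le2(1-\varepsilon)\log M\,\Big[(1+2/d)^2+\frac{4r^2N}{t_\ell}\Big]+o_T(1).$$
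By independence, $\mathbb E[r^2N/t_\ell]\le r^2/(h^2M)\le2/h$. Markov's inequality gives
$$\mathbb P\big(\mathcal E\le(2-\varepsilon)\log M\big)=1-o(1) \tag{15}$$
in the iterated limit.

**Step 6: the block is not identified.** Condition on the policy's internal randomness, the batches before $\ell$, and the rest of the label, including $g_\ell^*$. Then $v^*$ is uniform on $M$ candidates. After known terms are subtracted, batch $\ell$ shows the signal $(\Delta_\ell\langle y_t,v^*\rangle)_t$ in white Gaussian noise.

Let $\Lambda_v$ be the likelihood ratio of candidate $v$ against the zero signal, whose law is $\mathbb P_0$. For any estimator $\hat v$,
$$\mathbb P\big(\hat v=v^*,\ \Lambda_{v^*}\le M^{1-\varepsilon/4}\big)\le\frac1M\sum_vM^{1-\varepsilon/4}\,\mathbb P_0(\hat v=v)\le M^{-\varepsilon/4}.$$
Given $v^*$, the variable $\log\Lambda_{v^*}$ has law $N(\mathcal E/2,\mathcal E)$. By (15) and Chebyshev's inequality, it exceeds $(1-\varepsilon/4)\log M$ with probability $o(1)$. Hence $\mathbb P(\hat v=v^*)=o(1)$, uniformly over $i$ and over estimators based on the first $t_\ell$ rounds.

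**Step 7: summing the batches.** Every block of every arm in batch $\ell+1$ is such an estimator. By (12) and (14), each round of that batch has expected regret at least
$$(1-o(1))\,k\Delta_\ell=(1-o(1))\sqrt{(1-\varepsilon)\alpha_\ell L/t_\ell}.$$
The batch has length $(1-o_T(1))t_{\ell+1}$. By Lemma 6, the Bayes regret is therefore at least
$$(1-\varepsilon-o(1))\Big(t_1+\sum_{\ell<B}\sqrt{\alpha_\ell L}\,\frac{t_{\ell+1}}{\sqrt{t_\ell}}\Big)\ge(1-\varepsilon-o(1))\,\Gamma_B .$$
Let $\varepsilon\to0$. ∎

### G.3 Part (b)

Suppose $B-\log_2\log_2T\to\infty$. Apply Theorem 1(b) with $m\to\infty$, $m\le\log T$ and $b+m\le B$. This gives $\mathcal R_B^*\le(1+o(1))\sqrt{LT}$.

For the lower bound, take $\mathcal C$ from Lemma 5 and put $R^2=d+d^{2/3}$. Use the arms $\mathcal C/R$. Given a grid and a batch $\ell$, let $\theta^*=\Delta u/R$, where $u$ is uniform on $\mathcal C$ and
$$\Delta=1\wedge\sqrt{(1-\varepsilon)L/t_{\ell-1}},$$
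with $\Delta=1$ for $\ell=1$.

Pulling $c_t/R$ corresponds to $a_t=\Delta c_t/R^2$, so
$$\sum_{t\le t_{\ell-1}}\|a_t\|^2\le2(1-\varepsilon)\log K\le(1-\varepsilon)\,dq/(1-q).$$
The average $\hat c$ of $c_1,\dots,c_{t_\ell}$ depends only on the first $t_{\ell-1}$ rewards and internal randomness. Lemma 5(i) gives
$$\mathcal R(T)\ge t_\ell\Delta\,\mathbb E\langle u-\hat c,u\rangle/R^2\ge(1-o(1))\,t_\ell\Delta$$
on average over $u$.

Let $X$ be the policy's worst-case regret divided by $(1-\varepsilon)L$. For large $d$ and all $\ell$, we have shown that
$$t_\ell/L\le X\max\big(1,\sqrt{t_{\ell-1}/L}\big).$$
Since $T>L$, this forces $X\ge1$. Induction then gives $T/L\le X^{2-2^{1-B}}$. As $\varepsilon$ is arbitrary,
$$\mathcal R_B^*\ge(1-o(1))\sqrt{LT}\,(T/L)^{1/(2^{B+1}-2)}$$
uniformly in $B$.

For large $d$ we have $L\le d^2\le\sqrt T$, so the last factor is at least $T^{2^{-B-2}}\ge1$. It can tend to one only if $B-\log_2\log_2T\to\infty$. ∎

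## H Proof of Theorem 3

**Part (a).** Use Rule Q with $n_1=(dT/4)^{2/3}$ and $n_2=T$. By Theorem 1(a), its regret is at most $3(dT/4)^{2/3}+4\kappa$, and the last term is negligible.

For the lower bound, apply Lemma 5 in dimension $d-1$ with $\lfloor2^{d/2-1}\rfloor$ in place of $K$, so that $q\to1/2$. Let $R^2=(d-1)+(d-1)^{2/3}$. Take the arms
$$(\sigma\sqrt{1-\varepsilon},\ \sqrt\varepsilon\,c/R),\qquad \sigma=\pm1,\quad c\in\mathcal C .$$
Given $t_1$, draw $\sigma^*$ and $u$ uniformly and independently, and set
$$\theta^*=\Big(\sigma^*\sqrt{1-\varepsilon},\ \frac{\Delta u}{\sqrt\varepsilon R}\Big),\qquad \Delta=\varepsilon\wedge\frac{(1-\varepsilon)d}{\sqrt{t_1}} .$$
Assumption 1 holds. We measure regret against the arm labeled $(\sigma^*,u)$, which can only reduce it.

The sign costs $(1-\varepsilon)t_1$ in expectation during the first batch, and a nonnegative amount afterwards. Given $\sigma^*$, the first batch is a nonadaptive experiment on $u$ with $\sum_t\|a_t\|^2\le(1-\varepsilon)^2d^2/(d-1)$. This meets the budget of Lemma 5(ii) for large $d$. Taking $\hat c$ to be the average of all $T$ codewords played, we find that the Bayes regret is at least
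$$(1-\varepsilon)t_1+\big(\tfrac12-o(1)\big)T\Delta .$$
If $\Delta=\varepsilon$, this is much larger than $(dT)^{2/3}$. Otherwise it is at least
$$(1-\varepsilon-o(1))\min_{t>0}\Big(t+\frac{dT}{2\sqrt t}\Big)=(1-\varepsilon-o(1))\,3(dT/4)^{2/3}.$$
Let $\varepsilon\to0$.

**Part (b).** Let $k=d-1$ and $\delta=4/(K^{1/k}-1)$, so that $\delta\to0$. The ball of radius $2\sqrt k$ in $\mathbb R^k$ has a $\delta\sqrt k$-net $\mathcal C$ of size at most $(1+4/\delta)^k=K$.

Choose $a\to\infty$ with $a\le\sqrt k$ and $a\delta^2\to0$, and put $\gamma=a/\sqrt T$. Take
$$x_c=\frac{\big(c,\,-\|c\|^2/(2\sqrt k)\big)}{3\sqrt k}\quad(c\in\mathcal C),\qquad \theta^*=3\gamma\sqrt k\,(u,\sqrt k),\qquad u\sim N(0,I_k).$$
The mean reward of $x_c$ is $\frac\gamma2(\|u\|^2-\|c-u\|^2)$.

Let $Y=\sum_t\|c_t-u\|^2$. If $\|u\|\le2\sqrt k$, then Assumption 1 holds for large $d$, and the sum of the gaps is at least $\frac\gamma2(Y-T\delta^2k)$. If $\|u\|>2\sqrt k$, then $Y\le4T\|u\|^2$. This event has exponentially small probability and contributes $o(\sqrt T)$ to $\frac\gamma2\mathbb EY$. Since $\gamma T\delta^2k=o(k\sqrt T)$, it remains to show that $\frac\gamma2\mathbb EY\ge(1-o(1))k\sqrt T$.

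Let $\bar c$ be the average of the $c_t$, and put $s=\gamma^2\sum_t\|c_t-\bar c\|^2/k$. The final posterior covariance $\Sigma$ of $u$ satisfies
$$\Sigma^{-1}=I+\gamma^2\sum_t(c_t-\bar c)(c_t-\bar c)^\top+\gamma^2T\,\bar c\bar c^\top .$$
The last, rank-one term lowers the trace of the inverse by at most one. Jensen's inequality therefore gives $\operatorname{tr}\Sigma\ge k/(1+s)-1$.

Since $Y=\sum_t\|c_t-\bar c\|^2+T\|\bar c-u\|^2$, the AM–GM inequality gives
$$\mathbb E[Y\mid\text{data}]\ge\frac{sk}{\gamma^2}+\frac{Tk}{1+s}-T\ge\frac{2k\sqrt T}\gamma-\frac k{\gamma^2}-T .$$
Hence
$$\frac\gamma2\,\mathbb EY\ge\Big(k-\frac k{2a}-\frac a2\Big)\sqrt T=(1-o(1))\,d\sqrt T .\qquad∎$$
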